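\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,citecolor=red,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bI}{\bm{I}_d}
\newcommand{\bP}{\bm{\Pi}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\textit{\underline{#1}}}

\begin{document}
\title{A note on how far a matrix product can outgrow its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
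\maketitle

\begin{abstract}
We prove a Ville inequality for products of i.i.d.\ positive semidefinite matrices, assuming only that the mean exists. It bounds the almost sure growth rate by an explicit multiple of the norm of the mean, with equality exactly for random projections onto a maximal set of equiangular lines. For the products in Oja's algorithm, we show that the critical power of $\|\E\bZ_n\|$ in an any-time bound on $\|\bZ_n\|$ is the maximal projection constant of Banach space theory.
\end{abstract}

\section{Introduction}

Consider i.i.d.\ positive semidefinite (PSD) $d\times d$ matrices $\bX_1,\bX_2,\dots$ with mean $\bS$, and step sizes $\eta_i\ge0$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. This note compares the two quantities
\[
\bZ_n:=(\bI+\eta_n\bX_n)\cdots(\bI+\eta_1\bX_1),\qquad M_n:=\|\E\bZ_n\|=\prod_{i=1}^n(1+\eta_i\|\bS\|).
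\]
When $d=1$, Ville's inequality gives
\begin{equation}\label{ville}
\Prob\left(\exists n:\ \|\bZ_n\|\ge M_n/\delta\right)\le\delta
\end{equation}
with no further hypothesis. When $d\ge2$ this fails, and $\|\bZ_n\|/M_n$ can grow exponentially with probability one. We ask how fast it can grow, and which distributions make it grow fastest.

Concentration of $\bZ_n$ at a fixed time was proved in \cite{HW,KMS,HNTW} under boundedness or variance assumptions. Pham and Rinaldo \cite{PR} gave an any-time bound under a smallness condition on the steps. Their boundary contains $M_n^2$ where the fixed-time bound contains $M_n$, which suggests asking what power of $M_n$ is needed once all such conditions are dropped. For a given distribution, the growth rate can be bounded by solving an optimization problem \cite{PJ,SFR}, and for rank-one factors it has a closed form \cite{AP}. Recht and R\'e \cite[Section 3.3]{RR} showed that a deterministically ordered product of PSD matrices can gain a factor close to $d$ per step over their average. For independent factors, the Cauchy--Schwarz inequality lowers this to $\sqrt d$. We know of no earlier improvement on $\sqrt d$ for general i.i.d.\ PSD factors.

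The closest results come from a different subject. Bukh and Cox \cite{BC} (for $q=1$) and Glazyrin \cite{G} (for $1\le q\le2$) bounded $\E|\langle x,y\rangle|^q$ for two i.i.d.\ isotropic vectors, with equality for maximal sets of equiangular lines. Der\k{e}gowska and Lewandowska \cite{DL} used the case $q=1$ to prove a bound on projection constants stated by K\"onig and Tomczak-Jaegermann \cite{KT}. We borrow two ideas from \cite{BC,G}: majorizing a power by a quadratic, and counting the dimension of the space of Hermitian matrices. The additional work is to pass from two vectors to arbitrarily long products, to factors of any rank, and to stopping times.

For real $2\times2$ matrices our answers are as follows. With a constant step size, $\|\bZ_n\|/M_n\le 2^{n/3+o(n)}$ almost surely. With arbitrary step sizes, \eqref{ville} holds once $M_n$ is replaced by $16M_n^{4/3}$. Neither $1/3$ nor $4/3$ can be lowered.

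\section{Settings and results}

We work over $\K=\R$ or $\CC$, with $d\ge2$. Put
\[
(N,D):=\begin{cases}\big(d(d+1)/2,\ d+2\big)&\text{if }\K=\R,\\ \big(d^2,\ d+1\big)&\text{if }\K=\CC.\end{cases}
\]
Thus $N$ is the real dimension of the space of Hermitian forms on $\K^d$. Let $Y$ equal $d$ with probability $1/N$ and $d/\sqrt D$ otherwise, and set
\[
c_s:=\E Y^s,\qquad \kappa:=e^{\E\log Y}=d\,D^{-\frac{N-1}{2N}},\qquad \sigma^2:=\operatorname{Var}(\log Y)=\frac{N-1}{4N^2}\log^2D .
\]
The first two theorems concern arbitrary i.i.d.\ integrable PSD matrices $\bA,\bA_1,\bA_2,\dots$, for which we write
\[
\bP_n:=\bA_n\cdots\bA_1,\qquad \bP_0:=\bI,\qquad m:=\|\E\bA\|>0 .
\]
Taking $\bA_i=\bI+\eta\bX_i$ gives $\bP_n=\bZ_n$ and $m^n=M_n$ for a constant step size $\eta$.

A \emph{maximal equiangular set} consists of $N$ unit vectors $u_j\in\K^d$ with $|\langle u_i,u_j\rangle|^2=1/D$ for $i\ne j$. It satisfies $\sum_ju_ju_j^*=(N/d)\bI$. Such sets exist in $\R^d$ for $d=2,3,7,23$, and in $\CC^d$ for $d\le21$ among other dimensions \cite[Sections 2 and 3]{G}. Their existence in every $\CC^d$ is Zauner's conjecture, of which a proof was recently announced (see \cite{RW,AFK} and the account in \cite{VO}); our proofs do not use it.

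We call the law of $\bA$ \emph{equiangular} if $\bA=md\,u_ju_j^*$ with $u_j$ drawn uniformly from such a set. Each draw repeats the previous one with probability $1/N$, independently of the past. So for an equiangular law
\begin{equation}\label{example}
\|\bP_n\|=d\,m^n\,Y_2\cdots Y_n,\qquad Y_i\text{ i.i.d.\ copies of }Y .
\end{equation}
The main result says that no law grows faster than this.

\begin{thm}\label{main}
Let $0<s\le1$. For every unit vector $v_0$ and every bounded stopping time $\tau$,
\begin{equation}\label{stopped}
\E\,\frac{|\bP_\tau v_0|^s}{(c_s\,m^s)^{\tau}}\le 8 .
\end{equation}
Consequently, for every $\delta\in(0,1)$,
\begin{equation}\label{crossing}
\Prob\left(\exists n:\ \|\bP_n\|^s\ge\frac{8d}{\delta}\,(c_s\,m^s)^n\right)\le\delta .
\end{equation}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{main}.} We do not exhibit a supermartingale. We instead prove an inequality for one step of the dynamics started from an arbitrary measure on the sphere, and apply it to the occupation measure of the stopped process.

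Put $p:=s/2$ and
\[
\alpha:=\frac{D-1}{N}=\frac Dd-1,\qquad a:=\frac{1-p}2,\qquad b:=1+\frac{D^p-1}{N},\qquad \beta:=2b-1-\alpha=b-\frac{D-D^p}{N}.
\]
Then $\alpha\le1$ and $\beta\ge1-\alpha$, the latter strictly for $p>0$. Rescale $\bA$ so that $m=D/d$. This gives
\begin{equation}\label{normal}
\E\bA\preceq(1+\alpha)\bI,\qquad \E\tr\bA\le D,\qquad c_s\,m^s=bD^p .
\end{equation}
In Steps 1 and 2 we also allow $p=0$, reading $(q^p-1)/p$ as $\log q$. That case is needed for Theorem \ref{rate}.

\step{Step 1: A scalar function.} For $q\ge0$, Taylor's formula gives
\[
\psi(q):=q-1-\frac{q^p-1}{p}=(q-1)^2H(q),\qquad H(q):=(1-p)\int_0^1(1-y)(1-y+yq)^{p-2}\,dy .
\]
So $H$ is strictly decreasing and $H(1)=a$. Also $\psi(q)\le q-1-\log q$. Let $G(q):=\sqrt{\psi(\max\{q,1\})}$ and $g:=G(D)$. We claim that
\begin{gather}
qH(q)\text{ is increasing on }[1,\infty),\label{mono}\\
2g\,(G(r)-g)\ge(D-D^p)\log(r/D)\quad\text{for }r>0,\text{ with equality only at }r=D.\label{tangent}
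\end{gather}

We use the monotone form of l'H\^opital's rule: if $f_1(0)=f_2(0)=0$, $f_2'>0$ and $f_1'/f_2'$ is strictly increasing on $(0,\infty)$, then so is $f_1/f_2$. Put $\phi(z):=\psi(e^z)$, so that $\phi'(z)=e^z-e^{pz}$.

We have $e^zH(e^z)=\phi(z)/(2\cosh z-2)$. The ratio of derivatives is $(1-e^{-(1-p)z})/(1-e^{-2z})$, and for this fraction the ratio of derivatives is $ae^{(1+p)z}$. Two applications of the rule give \eqref{mono}.

The square of $(\sqrt\phi)'$ is $(\phi')^2/(4\phi)$. Here the ratio of derivatives is $\phi''/2$, which is strictly increasing on $(0,\infty)$. Hence $z\mapsto G(e^z)$ is convex on $\R$ and strictly convex on $(0,\infty)$. Comparing it with its tangent at $z=\log D$ gives \eqref{tangent}.

\step{Step 2: One matrix and one vector.} Let $\bB$ be PSD and let $v$ be a unit vector with $\bB v\ne0$. Write
\[
Q(w):=\langle w,\bB w\rangle,\qquad u:=\frac{\bB v}{|\bB v|},\qquad r:=\frac{|\bB v|^2}{Q(v)} .
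\]
The inequality $|\langle w,\bB v\rangle|^2\le Q(w)Q(v)$ says that $\bB\succeq ruu^*$. In particular $r\le Q(u)\le\|\bB\|\le\tr\bB$. We will construct a Hermitian form $T$ such that
\begin{gather}
T(w)^2\le\min\{\psi(Q(w)),\ Q(w)+a\}\quad\text{for all unit }w,\label{T1}\\
\frac{2g}{N}\big(G(r)-T(u)\big)\le\frac\beta D(\tr\bB-r).\label{T2}
\end{gather}
Combining \eqref{T2} with \eqref{tangent}, the identity $(D-D^p)/N=b-\beta$ and the bound $\log(r/D)\le r/D-1$ then yields
\begin{equation}\label{key}
b\log\frac rD-\beta\left(\frac{\tr\bB}{D}-1\right)\le\frac{2g}{N}\big(T(u)-g\big),\quad\text{with equality only if }r=D.
\end{equation}

If $r\le1$, take $T=0$. Suppose $r>1$, let $\ell_1\ge\ell_2$ be the two largest eigenvalues of $\bB$, and put
\[
T_{\bB}(w):=\sqrt{H(\ell_1)}\,\langle w,(\bB-\bI)w\rangle .
\]
This form satisfies \eqref{T1}. Indeed, $Q(w)\le\ell_1$ gives $T_{\bB}(w)^2\le\psi(Q(w))$, which is at most $Q(w)$ when $Q(w)\ge1$. When $Q(w)<1$ we have $T_{\bB}(w)^2\le H(1)=a$. There are three cases.

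\emph{Case 1: $\ell_2\le(r+1)/2$.} Take $T=T_{\bB}$. The matrix $\bB(\ell_1\bI-\bB)(\ell_2\bI-\bB)$ is PSD. Evaluating its form at $v$ and dividing by $|\bB v|^2$ gives $Q(u)\ge\ell_1+\ell_2-\ell_1\ell_2/r$. Therefore
\[
Q(u)-1\ge r-1+(\ell_1-r)\Big(1-\frac{\ell_2}{r}\Big)\ge(r-1)\Big(1+\frac{\ell_1-r}{2r}\Big)\ge(r-1)\sqrt{\ell_1/r}.
\]
By \eqref{mono}, $T(u)\ge(r-1)\sqrt{H(r)}=G(r)$, and \eqref{T2} follows.

\emph{Case 2: $\ell_2>(r+1)/2$ and $d=2$.} For $y\in[0,1]$ let $\bB_y:=(1-y)\bB+y\,ruu^*$. Since $\bB_yv=\bB v$, all these matrices have the same $u$ and $r$. The smaller eigenvalue of $\bB_y$ moves continuously from $\ell_2>1$ to $0$. Choose $y$ so that it equals $1$, and take $T=T_{\bB_y}$. Case 1 gives $T(u)\ge G(r)$. Moreover $\bI\preceq\bB_y\preceq\bB$ and $\psi$ increases on $[1,\infty)$, so \eqref{T1} for $\bB_y$ implies \eqref{T1} for $\bB$.

\emph{Case 3: $\ell_2>(r+1)/2$ and $d\ge3$.} Take $T=T_{\bB}$ and put $y:=\ell_1/r\ge1$. From $Q(u)\ge r$ and \eqref{mono} we get $T(u)\ge G(r)y^{-1/2}$. Now $G(r)\le\sqrt{r-1}\le r/2$. Also $1-y^{-1/2}\le(y-\frac12)/4$, because $y+4y^{-1/2}\ge3\cdot4^{1/3}>\frac92$ by the AM--GM inequality. Hence
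\[
G(r)-T(u)\le\frac{\ell_1-r/2}{8}\le\frac{\tr\bB-r}{8},
\]
and it remains to check that $Dg\le4N\beta$. In $\R^3$ we have $Dg\le5\sqrt{4-\log5}<8=4N(1-\alpha)$. In all other cases $\alpha\le\frac12$, and
\[
Dg\le(d+2)\sqrt{d+1}\le d(d+1)\le2N\le4N(1-\alpha).
\]

\step{Step 3: One step from an arbitrary measure.} For a finite measure $\nu$ on the unit sphere, let $|\nu|$ be its mass, and define the measure $\cP\nu$ by
\[
\int\varphi\,d\cP\nu:=\frac1{bD^p}\,\E\int|\bA v|^s\,\varphi\Big(\frac{\bA v}{|\bA v|}\Big)\,d\nu(v).
\]
Here and below, such integrands are zero where the vector vanishes. We claim that for every probability measure $\nu$ and every finite measure $\xi$,
\begin{equation}\label{onestep}
\cP\nu\le\nu+\xi\quad\Longrightarrow\quad|\cP\nu|\le1+\tfrac78|\xi| .
\end{equation}
Write $\omega:=\nu+\xi$, $x:=|\xi|$ and $\rho:=|\cP\nu|$. We may assume $\rho>1$.

The Hermitian forms span a subspace of real $L^2(\omega)$ of dimension at most $N$. Choose forms that give an orthonormal basis of it, and let $K$ be the sum of their squares. Then $\int K\,d\omega\le N$. Two forms that agree $\omega$-a.e.\ agree on $\operatorname{supp}\omega$. So for any form $T$ and any $u\in\operatorname{supp}\omega$, the Cauchy--Schwarz and AM--GM inequalities give
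\begin{equation}\label{CS}
\frac{2g}{N}T(u)\le\frac{2g}{N}\Big(K(u)\int T^2d\omega\Big)^{1/2}\le\frac{g^2}{N^2}K(u)+\int T^2d\omega .
\end{equation}
Let $\theta:=pg^2/(Nb)$. Since $pg^2/N=1+p\alpha-b$, we have $b(1+\theta)=1+p\alpha$. Define $f:=e^{\theta(1-K/N)}$ on $\operatorname{supp}\omega$ and $f:=0$ elsewhere. For a PSD matrix $\bB$ with form $Q$, define
\[
\Lambda(\bB):=\frac1{2b}\left(\frac{\beta\tr\bB}{D}+\int Q\,d\omega\right),\qquad J:=\int Q^p\,d\nu .
\]

Suppose first that $\Lambda(\bB)=1$. Take $v,u,r,T$ as in Step 2, with $u\in\operatorname{supp}\omega$. Using the first bound of \eqref{T1} on $\nu$ and the second on $\xi$, we get
\[
\int T^2d\omega\le\int Q\,d\omega-1-\frac{J-1}{p}+ax .
\]
Insert this and \eqref{CS} into \eqref{key}. As $g^2/N=\alpha-(b-1)/p$ and $\beta+1+\alpha=2b$, the result is
\[
b\log\frac rD\le\frac{g^2}{N}\Big(\frac{K(u)}N-1\Big)-\frac{J-b}{p}+ax .
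\]
Multiply by $p/b$, exponentiate, and use $J/b\le e^{J/b-1}$ to obtain
\[
J\,r^pf(u)\le bD^pe^{pax/b}.
\]
This is trivially true for $u\notin\operatorname{supp}\omega$ as well. Since $|\bB v|^s=r^pQ(v)^p$, multiplying by $Q(v)^p/J$ and integrating in $v$ gives
\begin{equation}\label{homog}
\frac1{bD^p}\int|\bB v|^sf\Big(\frac{\bB v}{|\bB v|}\Big)\,d\nu(v)\le e^{pax/b}\Lambda(\bB)^s .
\end{equation}
(If $J=0$, the left side is zero.) Both sides are homogeneous of degree $s$, and $\Lambda(\bB)>0$ for $\bB\ne0$ because $\beta>0$. So \eqref{homog} holds for every PSD matrix $\bB$.

By \eqref{normal}, $\E\Lambda(\bA)\le1+(1+\alpha)x/(2b)$. Since $s\le1$, taking expectations in \eqref{homog} gives
\[
\int f\,d\cP\nu\le\exp\big(p(1+a+\alpha)x/b\big).
\]
In the other direction, $\cP\nu\le\omega$ implies that $\cP\nu$ is carried by $\operatorname{supp}\omega$ and that $\int K\,d\cP\nu\le N$. By Jensen's inequality and $\log\rho\ge1-1/\rho$,
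\[
\int f\,d\cP\nu\ge\rho\,e^{\theta(1-1/\rho)}\ge e^{(1+\theta)(1-1/\rho)} .
\]
Compare the two bounds. As $p(1+a)\le\frac58$ and $p\alpha\le\frac12$, we find
\begin{equation}\label{almost}
1-\frac1\rho\le\frac{p(1+a)+p\alpha}{1+p\alpha}\,x\le\frac34\,x .
\end{equation}

We also need a crude bound on $\rho$. From $|\bA v|^2\le\tr\bA\cdot\langle v,\bA v\rangle$ and \eqref{normal} we get $\E|\bA v|\le\sqrt{D(1+\alpha)}$ for unit $v$. By AM--GM, $b\ge D^{p/N}$. Hence
\[
\rho\le\big((1+\alpha)D^{-1/N}\big)^p\le(4/3)^{1/2}.
\]
The last inequality is clear when $\alpha\le\frac13$. The remaining spaces are $\R^2,\R^3,\R^4,\R^5$ and $\CC^2$, where $(1+\alpha)D^{-1/N}$ is below $1.26$, $1.28$, $1.26$, $1.24$ and $1.15$ respectively. Now \eqref{almost} gives $\rho-1\le\frac{\sqrt3}{2}x\le\frac78x$, which is \eqref{onestep}.

\step{Step 4: The occupation measure.} Define measures $\mu_n$ on the sphere by
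\[
\int\varphi\,d\mu_n:=\E\left[\frac{|\bP_nv_0|^s}{(bD^p)^n}\,\varphi\Big(\frac{\bP_nv_0}{|\bP_nv_0|}\Big);\ \tau>n\right],
\]
and define $\chi_n$ in the same way with the event $\{\tau=n\}$. Then $\mu_0+\chi_0=\delta_{v_0}$. Since $\bA_{n+1}$ is independent of the past, $\cP\mu_n=\mu_{n+1}+\chi_{n+1}$. The finite sums $\mu:=\sum_n\mu_n$ and $\chi:=\sum_n\chi_n$ therefore satisfy the usual balance equation of a stopped chain,
\[
\cP\mu+\delta_{v_0}=\mu+\chi .
\]
The left side of \eqref{stopped} is $|\chi|$. If $\mu=0$, it equals $1$. Otherwise, apply \eqref{onestep} to $\nu=\mu/|\mu|$ and $\xi=\chi/|\mu|$. This gives
\[
|\chi|-1=|\cP\mu|-|\mu|\le\tfrac78|\chi| ,
\]
that is, $|\chi|\le8$.

Finally, $\|\bP_\tau\|^s\le\sum_{j=1}^d|\bP_\tau e_j|^s$, where $e_1,\dots,e_d$ is the standard basis. Let $\tau$ be the minimum of $n_0$ and the first crossing time in \eqref{crossing}. Markov's inequality and the limit $n_0\to\infty$ give \eqref{crossing}. \qed

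\bigskip
Because the constant in Theorem \ref{main} stays bounded as $s\to0$, we can identify both the extremal growth rate and the fluctuations around it. By the Furstenberg--Kesten theorem \cite{FK}, the limit $R:=\lim_n\|\bP_n\|^{1/n}$ exists almost surely, and $\log R=\inf_n\frac1n\E\log\|\bP_n\|$.

\begin{thm}\label{rate}
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1)$ and $\gamma>1$, and let $h>0$ satisfy $\sum_{k\ge0}1/h(k)\le1$. Put $L_n:=\log\big(8d\,h(\lfloor\log_\gamma n\rfloor)/\delta\big)$. Then
\[
\Prob\left(\exists n\ge1:\ \|\bP_n\|\ge(\kappa m)^n\exp\big(\sigma\sqrt{2\gamma nL_n}+L_n\log D\big)\right)\le\delta .
\]
\item[(b)] Almost surely,
\[
\limsup_{n\to\infty}\frac{\log\|\bP_n\|-n\log(\kappa m)}{\sqrt{2n\log\log n}}\le\sigma ,
\]
with equality for equiangular laws.
\item[(c)] We have $R\le\kappa\,\|\E\bA\|$, with equality if and only if the law of $\bA$ is equiangular.
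\end{enumerate}
\end{thm}

For $d=2$, the constant $\kappa$ is $2^{1/3}$ over $\R$ and $2\cdot3^{-3/8}$ over $\CC$.

\medskip
\noindent\textbf{Proof of Theorem \ref{rate}.}

\step{Step 1: The upper bounds.} We use geometric epochs, as in \cite{HRMS,PR}. Since $|\log Y-\log\kappa|\le\log D$, Bernstein's bound on the moment generating function gives
\[
\log c_s\le s\log\kappa+\frac{\sigma^2s^2}{2(1-s\log D)},\qquad 0<s<\frac1{\log D}<1 .
\]
On the epoch $\gamma^k\le n<\gamma^{k+1}$, the quantity $L_n$ has a constant value $L$. Apply \eqref{crossing} with $\delta/h(k)$ in place of $\delta$ and with $1/s=\log D+\sigma\sqrt{\gamma^{k+1}/(2L)}$. Outside an event of probability $\delta/h(k)$, every $n$ in the epoch satisfies
\[
\log\frac{\|\bP_n\|}{(\kappa m)^n}<\frac Ls+\frac{\gamma^{k+1}\sigma^2}{2(1/s-\log D)}=L\log D+\sigma\sqrt{2\gamma^{k+1}L}.
\]
As $\gamma^{k+1}\le\gamma n$, summing over $k$ proves (a).

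Now take $h(k)=\zeta(\gamma)(k+1)^\gamma$, where $\zeta$ is the zeta function, and let $\delta\downarrow0$ and $\gamma\downarrow1$. This gives the inequality in (b), and hence the one in (c). For equiangular laws both are equalities, by \eqref{example} and the classical law of the iterated logarithm.

It remains to show that $R=\kappa m$ forces an equiangular law. Rescale as in \eqref{normal}, so that the assumption reads $2\log R=(1+1/N)\log D$.

\step{Step 2: A stationary measure.} This construction is standard for invertible matrices \cite{FKi}; we include it because $\bA$ may be singular. Let $v_0$ be uniform on the sphere and independent of the matrices. Projecting $v_0$ on a top right singular vector of $\bP_n$ shows that $\E\log|\bP_nv_0|\ge n\log R-C$, with $C$ independent of $n$. In particular $v_n:=\bP_nv_0/|\bP_nv_0|$ is defined almost surely.

Let $\nu_n$ be the average of the laws of $v_0,\dots,v_{n-1}$, and let $\nu$ be a weak limit point of $(\nu_n)$. The function $\Phi(v):=\E\log|\bA v|$ is bounded above, and it is upper semicontinuous by Fatou's lemma. Since $\int\Phi\,d\nu_n=\frac1n\E\log|\bP_nv_0|$, we get $\int\Phi\,d\nu\ge\log R$.

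Let $v\sim\nu$ be independent of $\bA$. Then $\E\log|\bA v|\ge\log R>-\infty$, so $\bA v\ne0$ almost surely. The map $(\bA,v)\mapsto u:=\bA v/|\bA v|$ is thus almost surely continuous. Under this map the image of $\nu_n$ differs from $\nu_n$ by $O(1/n)$ in total variation. Passing to the limit shows that $u\sim\nu$.

\step{Step 3: The case of equality.} Use \eqref{T1}, \eqref{key} and \eqref{CS} with $p=0$, $b=1$, $\bB=\bA$ and $\omega=\nu$. Almost surely,
\begin{equation}\label{chain}
\begin{split}
\log\frac rD-\beta\Big(\frac{\tr\bA}D-1\Big)\le\frac{2g}N\big(T(u)-g\big)
&\le\frac{g^2}{N^2}K(u)-\frac{2g^2}N+\int T^2d\nu\\
&\le\frac{g^2}{N^2}K(u)-\frac{2g^2}N+\int\psi(Q)\,d\nu .
\end{split}
\end{equation}
Both $\log r$ and $\log Q(v)$ are at most $\log\tr\bA$, and their sum is $2\log|\bA v|$, so both are integrable. By \eqref{normal}, the first expression in \eqref{chain} has mean at least $\E\log r-\log D$. Since $u\sim\nu$, the last has mean at most
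\[
-\frac{g^2}N+\alpha-\E\log Q(v)=\frac{\log D}N-\E\log Q(v).
\]
So the last minus the first has mean at most $(1+1/N)\log D-2\E\log|\bA v|\le0$. All the inequalities in \eqref{chain} are therefore almost surely equalities.

The first equality gives $r=D$. Since $\tr\bA\ge r$ and $\E\tr\bA\le D$, we have $\tr\bA=D$, and $\bA\succeq ruu^*$ forces $\bA=Duu^*$. This falls under Case 1, so $T(w)=\sqrt{H(D)}\,(D|\langle u,w\rangle|^2-1)$ and $T(u)=g$.

The second equality makes the two terms on the right of \eqref{CS} equal, so $\int T^2d\nu=g^2/N$. As $H$ is strictly decreasing, the third gives $|\langle u,w\rangle|^2\in\{1/D,1\}$ for $\nu$-a.e.\ $w$. In these two cases $T(w)^2$ equals $0$ and $g^2$ respectively, so the line through $u$ has $\nu$-mass $1/N$.

All this holds for $\nu$-a.e.\ $u$. Hence $\nu$ gives mass $1/N$ to each of $N$ lines with pairwise squared overlap $1/D$, and the law of $\bA=Duu^*$ is equiangular. \qed

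\bigskip
We return to $\bZ_n$, now with arbitrary step sizes. Call an exponent $c\ge0$ \emph{admissible} if there is a constant $C=C(c,d,\K)$ such that
\[
\Prob\left(\exists n:\ \|\bZ_n\|\ge C M_n^{\,c}/\delta\right)\le\delta
\]
for all $\delta\in(0,1)$, all step sizes and all integrable PSD laws. For a finite family $u_1,\dots,u_k\in\K^d$, let $\bG$ be the matrix with entries $\Gamma_{ij}=|\langle u_i,u_j\rangle|$, and define
\[
\lambda_d:=\sup\Big\{\|\bG\|:\ k\ge d,\ \sum_{j=1}^k u_ju_j^*=\bI\Big\}.
\]
By a formula of Chalmers and Lewicki (see \cite[Theorem 1.1]{DL}), $\lambda_d$ is the \emph{maximal absolute projection constant}. This is the infimum of those $\lambda$ for which every $d$-dimensional subspace of every Banach space over $\K$ is the range of a projection of norm at most $\lambda$.

\begin{thm}\label{power}
In every dimension, each $c>\lambda_d$ is admissible and no $c<\lambda_d$ is admissible. Moreover, $c_1=\E Y$ is admissible with $C=8d$.
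\end{thm}

\noindent\textbf{Proof of Theorem \ref{power}.} The case $\bS=0$ is trivial, so we rescale the steps to have $\|\bS\|=1$. Note that $\lambda_d\ge1$ and $c_1\ge1$.

\step{Step 1: Reduction to a norm.} Let $c\ge1$, and suppose that $F$ is a norm on $\K^d$ with
\begin{equation}\label{norm}
|v|\le F(v)\le C_0|v|,\qquad \E F(\bX_1v)\le cF(v)\qquad\text{for all }v.
\end{equation}
By the triangle inequality, $\sum_jF(\bZ_ne_j)\big/\prod_{i\le n}(1+c\eta_i)$ is a nonnegative supermartingale with initial value at most $dC_0$. Its numerator is at least $\|\bZ_n\|$, and its denominator is at most $M_n^c$. By Ville's inequality, $c$ is admissible with $C=dC_0$.

\step{Step 2: Constructing the norm.} For $c=c_1$, let $F_j(v):=\sup_{\tau\le j}\E\big[c_1^{-\tau}|\bX_\tau\cdots\bX_1v|\big]$, the supremum being over stopping times. These are norms, they increase with $j$, and $|v|\le F_j(v)\le8|v|$ by Theorem \ref{main}. Backward induction gives $F_{j+1}(v)=\max\{|v|,\ \E F_j(\bX_1v)/c_1\}$. So $F:=\lim_jF_j$ satisfies \eqref{norm} with $C_0=8$.

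For $c>\lambda_d$, we first show that
\begin{equation}\label{first}
\E\|\bX_n\cdots\bX_1\|\le d\,\lambda_d^{\,n-1},\qquad n\ge1 .
\end{equation}
By conditioning each factor on finer and finer finite partitions and using Fatou's lemma, we may assume that $\bX_1$ takes finitely many values. Multiply each value by its probability and split the result into rank-one terms $u_ju_j^*$. Altogether $\sum_ju_ju_j^*=\bS\preceq\bI$. Further vectors can be added to make this sum $\bI$, so $\|\bG\|\le\lambda_d$. Let $y$ be the vector with entries $|u_j|$, so that $|y|^2=\tr\bS\le d$. The triangle inequality gives
\[
\E\|\bX_n\cdots\bX_1\|\le\sum_{j_1,\dots,j_n}\|u_{j_n}u_{j_n}^*\cdots u_{j_1}u_{j_1}^*\|=y^\top\bG^{n-1}y ,
\]
which proves \eqref{first}. It follows that $F(v):=\sum_{n\ge0}c^{-n}\,\E|\bX_n\cdots\bX_1v|$ satisfies \eqref{norm} with $C_0=1+d/(c-\lambda_d)$.

\step{Step 3: The lower bound.} Let $c$ be admissible. Take nonzero $u_1,\dots,u_k$ with $\sum_lu_lu_l^*=\bI$, and define $\bG$ and $y$ as above. For small $\varepsilon>0$, let $\bX_1$ equal $\varepsilon^{-1}u_lu_l^*$ with probability $\varepsilon$ for each label $l$, and $0$ otherwise. Then $\bS=\bI$. With a constant step size $\eta>0$, admissibility gives
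\begin{equation}\label{weak}
t\,\Prob(\|\bZ_n\|\ge t)\le C(1+\eta)^{cn}\qquad\text{for all }t>0 .
\end{equation}

Fix $n$. Consider an outcome of the first $n$ draws in which exactly $j\ge1$ are nonzero, with labels $l_1,\dots,l_j$ in order. As $\varepsilon\to0$, its probability is $(1+o(1))\varepsilon^j$, and on this outcome
\[
\varepsilon^j\|\bZ_n\|\longrightarrow\eta^j\,y_{l_1}y_{l_j}\prod_{i<j}\Gamma_{l_il_{i+1}} .
\]
Call this limit the weight of the outcome. Group the outcomes according to $l_1$, $l_j$ and the number of times each ordered pair of labels occurs as $(l_i,l_{i+1})$. There are at most $k^2n^{k^2}$ groups, and both $j$ and the weight are constant on each. Letting $\varepsilon\to0$ in \eqref{weak} shows that each group has total weight at most $C(1+\eta)^{cn}$. Hence
\[
\sum_{j=1}^n\binom nj\eta^j\,y^\top\bG^{j-1}y\le Ck^2n^{k^2}(1+\eta)^{cn}.
\]
Let $y_*:=\min_ly_l>0$. Entrywise, $y$ is at least $y_*$ times a nonnegative unit Perron vector of $\bG$, so $y^\top\bG^{j-1}y\ge y_*^2\|\bG\|^{j-1}$. The left side is therefore at least $y_*^2\|\bG\|^{-1}\big((1+\eta\|\bG\|)^n-1\big)$. Letting $n\to\infty$ gives $1+\eta\|\bG\|\le(1+\eta)^c$, and letting $\eta\to0$ gives $\|\bG\|\le c$. Thus $c\ge\lambda_d$. \qed

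\begin{remark}
Since $\|\bZ_n-\E\bZ_n\|\le\|\bZ_n\|+M_n$, all three theorems also give any-time bounds on the deviation studied in \cite{PR}. They control its growth; with only a first moment they do not say that it is small.

Theorem \ref{power} implies $\lambda_d\le c_1$, which is the known bound of \cite{KT,DL}. Equality holds when a maximal equiangular set exists. Over $\R$, the least admissible exponents for $d=2,3,7,23$ are thus
\[
\frac43,\qquad\frac{1+\sqrt5}2,\qquad\frac52,\qquad\frac{14}3 .
\]
Over either field, $c_1<2$ for $d\le4$. For $d\ge5$ we have $\lambda_d>2$, because $\lambda_5>2.06$ already over $\R$ \cite{DFFL}. So the power $M_n^2$ that appears in \cite{PR} is admissible precisely when $d\le4$.
\end{remark}

\begin{remark}
Suppose that a maximal equiangular set exists. By \eqref{example}, $c_s$ cannot be lowered in \eqref{stopped} for any $s$, even if $8$ is replaced by a larger constant.

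Restricting to factors of the form $\bI+\eta\bX_i$ does not improve $c_s$ or $\kappa$. To see this, give $\bX_i$ an equiangular law with mean $\bI$. No two of the $N$ lines are orthogonal. So for large $\eta$, the factor $\bI+\eta d\,u_ju_j^*$ maps a narrow cone around any of the lines into the corresponding cone around $u_j$. For any $\varepsilon>0$ and all large $\eta$, this gives $\|\bZ_n\|\ge(1-\varepsilon)^nM_nY_2\cdots Y_n$ for all $n$.

We have not determined the largest almost sure rate for a prescribed value of $\eta\|\bS\|$, nor in dimensions with no maximal equiangular set.
\end{remark}

\begin{remark}
Theorems \ref{main} and \ref{rate} need the factors to be identically distributed. In $\CC^d$, let $\bA_i=d\,uu^*$, where $u$ is drawn uniformly from the standard basis for odd $i$ and from the Fourier basis for even $i$. These factors are independent with mean $\bI$, and $\|\bP_n\|=d^{(n+1)/2}$. So the Cauchy--Schwarz rate $\sqrt d$ is optimal for independent factors, whereas $\kappa<c_1<\sqrt{\E Y^2}=\sqrt d$.
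\end{remark}

\end{document}
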